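\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{A Short Proof That Sequential Multiple Testing Finds the Number of Communities in Sparse Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering a network usually starts from an estimate of the number $K$ of its communities. Jha, Li and Barnett estimate $K$ by testing the second eigenvalue of each fitted block. Their main result is that this estimate is consistent when the edge probabilities are of order $n^{-\gamma}$ and $K=O(n^{(1-3\gamma)/(4-3\gamma)})$. We give a short proof for this whole range. All underfitted partitions are rejected at once, by a pigeonhole argument and two indicator vectors. This step uses no random matrix theory and needs no exception for probabilities near $1/2$. The true partition is accepted because of interlacing and known upper bounds for the top eigenvalue of a centered \ER{} matrix. We also show that the null limit theorem in the original argument omits a centering term and is false as printed. We prove the corrected limit. The omitted term is what gives consistency at a fixed significance level when $K$ grows.
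\end{abstract}

\section{Introduction}

\subsection{Motivation}
Networks built from single-cell sequencing data are large and sparse, and the number of cell types in them tends to grow with the number of cells. For such data, \citet{jha2022}, henceforth JLB, introduced the sequential multiple test (SMT). For $k=1,2,\dots$ it divides the nodes into $k$ classes, and it stops once every class looks like an \ER{} graph. Their main result, Corollary~3.3, says that SMT stops at the true number of communities, even when that number grows like a power of the network size. Our purpose is to prove this as directly as possible.

\subsection{Background}
Spectral tests for the stochastic block model (SBM) of \citet{holland1983} were developed by \citet{bickel2016} for one block and by \citet{lei2016} for a growing number of dense blocks. Lei derives the consistency of a sequential test from a tail bound under the null and a lower bound that holds for every underfitted labeling. We follow that plan. Among recent papers, \citet{hu2026} study the effect of estimated parameters on such statistics, and \citet{wu2026} treat sparse networks with many communities by a different sequential test.

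The closest work is JLB and its sequel \citep{jha2025}. JLB bound the estimation error by Weyl's inequality and add the errors over the blocks, which is the source of their restriction on $K$. They obtain power from the rigidity of the eigenvalues of generalized Wigner matrices, and they exclude an interval of within-block probabilities above $1/2$. The sequel changes the test, using complement graphs and a Bonferroni correction. It states consistency for $K=O(\log n)$ in the sparse case and for $K=O(n^{1/4-\tau})$ in the dense case.

This paper does three things. i) It proves the consistency of the original test over the original range of $K$ and $\gamma$. ii) It proves the power statement by counting edges, simultaneously for all underfitted partitions. iii) It corrects the null limit in Theorem~3.1 of JLB, and replaces the matrix perturbation argument by a scalar identity. Section~\ref{s.pre} describes the model, the cited results and the test. Section~\ref{s.main} states the theorems and compares them with those of JLB. Section~\ref{s.disc} is a discussion. The Supplement at the end contains all proofs.

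\section{Preliminaries}\label{s.pre}

\subsection{Stochastic Block Model}
A membership vector $g$ divides $n$ nodes into blocks $C_1,\dots,C_K$ of sizes $N_1,\dots,N_K$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries $A_{uv}$, $u<v$, are independent Bernoulli variables with means $G(g_u,g_v)$, where $G$ is symmetric. All parameters may depend on $n$. Put
\[
p_i=G(i,i),\qquad \rho=\max_{i,j}G(i,j),\qquad \Delta=\min_{i\ne j}\{G(i,i)-G(i,j)\},
\]
with $\Delta=p_1$ if $K=1$. As in JLB, the model is assortative, so $0<\Delta\le p_i\le\rho$.

Eigenvalues are listed in decreasing order. We write $A_S$ for the principal submatrix on a set $S$ of nodes, and $A(U,V)=\one_U^\top A\one_V$. The letter $c$ denotes a small fixed positive constant.

\subsection{Main Idea}
A partition with too few classes has a class that contains large pieces of two different blocks. The quadratic form of $A$ is large on the plane spanned by the indicators of these pieces. Hence the second eigenvalue of that class is large.

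A true block is an \ER{} graph, say with $N$ nodes, edge probability $p$ and adjacency matrix $B$. Put
\[
\sigma=\sqrt{Np(1-p)},\qquad H=\frac{B-\EE B}{\sigma},\qquad \e=\frac{\one}{\sqrt N},\qquad f=\frac{Np}{\sigma}.
\]
Since there are no loops, $\EE B=p(\one\one^\top-I)$, and so
\begin{equation}\label{decomp}
B/\sigma=H+f\e\e^\top-(p/\sigma)I .
\end{equation}
By interlacing, $\lambda_2(B/\sigma)\le\lambda_1(H)-p/\sigma$. Estimating $\sigma$ only multiplies this eigenvalue by a scalar close to one. Hence the second eigenvalue of a true block is small.

\subsubsection{The Spectral Edge of \ER{} Graphs}
An event holds \emph{with overwhelming probability} if, for every fixed $D$, it fails with probability $O(N^{-D})$. Let $TW_1$ be the Tracy--Widom law of index one.

\begin{theorem}[\citealp{lee2018}; \citealp{he2025}]\label{t.er}
Let $cN^{-2/3}\le p\le 1-c$, put $L=2+1/(Np)$, and fix $\eta,\epsilon>0$.
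\begin{enumerate}
\item[(a)] With overwhelming probability, $\|H\|\le L+N^{-2/3+\eta}$.
\item[(b)] If $p\ge N^{-2/3+\epsilon}$, then $N^{2/3}(\lambda_1(H)-L)\xrightarrow{D}TW_1$.
\item[(c)] With overwhelming probability, $\lambda_1(H)$ has a unit eigenvector $v$ with $\langle v,\e\rangle^2\le N^{-1+\eta}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are Theorems~2.9 and~2.10 of \citet{lee2018}, and (c) is Corollary~1.5 of \citet{he2025}, in the numbering of the arXiv versions. Their moment conditions hold with sparsity parameter $q=\sigma$, because $\EE|H_{uv}|^r\le N^{-1}\sigma^{2-r}$ for $r\ge2$. Lee and Schnelli locate the edge at $2+N\kappa_4+O(q^{-4})$, where $\kappa_4$ is the fourth cumulant of $H_{12}$, and their error in (a) is $N^\eta(q^{-4}+N^{-2/3})$. This gives the form above, since
\[
N\kappa_4=\frac{1-6p(1-p)}{Np(1-p)}=\frac1{Np}+O(N^{-1}),
\]
and $q^{-4}$ is $O(N^{-2/3})$ in (a) and $o(N^{-2/3})$ in (b). The statements hold along every admissible sequence $p=p(N)$, and therefore uniformly in $p$.

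For consistency we need only (a), together with (b) at the endpoint $\gamma=1/3$. Part (c) serves only to identify the exact null limit.

\begin{definition}
A membership estimator $\hat g(A,k)$ is \emph{consistent} if $\hat g(A,K)$ equals $g$, up to relabeling, with probability tending to one. Nothing is required of it when $k\ne K$.
\end{definition}

\subsection{The Sequential Test}
For a set $S$ of $s$ nodes, define
\[
\hat p_S=\frac{A(S,S)}{s^2},\qquad \hat\mu_S=s\hat p_S,\qquad
T(S)=s^{2/3}\left(\frac{\lambda_2(A_S)}{\sqrt{\hat\mu_S(1-\hat p_S)}}-2-\frac1{\hat\mu_S}\right).
\]
If $S$ spans no edge, set $T(S)=-\infty$; this convention plays no role below. Let $T_{n,k}$ be the maximum of $T(S)$ over the classes $S$ of $\hat g(A,k)$, and let $t_{1-\alpha}$ be the $(1-\alpha)$ quantile of $TW_1$. The SMT estimate is
\[
\hat K=\inf\{k\ge1: T_{n,k}\le t_{1-\alpha}\}.
\]

\section{Main Results}\label{s.main}

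\subsection{Asymptotic Null Distribution}
We use the following assumptions.
\begin{enumerate}
\item[A.1] (Balancedness) $N_i\ge cn/K$ for all $i$.
\item[A.2] (Sparsity) $cN_i^{-2/3}\le p_i\le 1-c$ for all $i$.
\end{enumerate}
Let $T_i$ be the statistic of the $i$th class of $\hat g(A,K)$, with labels matched to $g$, and put
\[
\beta_i=N_i^{1/6}\sqrt{p_i/(1-p_i)}.
\]

\begin{theorem}[Null distribution]\label{t.null}
Assume A.1, A.2 and $K\le n^{1-c}$, and let $\hat g$ be consistent.
\begin{enumerate}
\item[(a)] For every $\eta>0$, $\;\PP(T_i\le n^\eta-\beta_i\text{ for all }i)\to1$.
\item[(b)] Fix $\epsilon>0$. For any sequence $i=i_n$ with $p_i\ge N_i^{-2/3+\epsilon}$,
\[
T_i+\beta_i\xrightarrow{D}TW_1 .
\]
The same holds if $p_i$ is replaced by its estimate in $\beta_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{p.null}.
\end{proof}

The term $\beta_i$ is the last term of \eqref{decomp} on the Tracy--Widom scale. It is present in Section~2.3.3 of \citet{lee2018}, but not in the version of their result that JLB quote. For equal block sizes, Theorem~3.1 of JLB asserts that $T_i\xrightarrow{D}TW_1$. In the range of (b), this is true if and only if $\beta_i\to0$, that is, $p_i=o(N_i^{-1/3})$. For example, $K=1$, $p_1=1/4$ and $\gamma=0$ satisfy their hypotheses, yet $T_1\to-\infty$ in probability by (a).

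\subsection{Asymptotic Power}
Power requires some separation between the blocks.
\begin{enumerate}
\item[A.3] (Separation) $\displaystyle \frac{n\Delta^2}{\rho K^2(K+\log n)}\to\infty$.
\end{enumerate}

\begin{theorem}[Power]\label{t.power}
Assume A.1 and A.3. With probability tending to one, every partition of the nodes into fewer than $K$ classes has a class $S$ with $T(S)>(n/K^2)^{2/3}$. In particular, for any estimator $\hat g$,
\[
\PP\bigl(T_{n,k}>(n/K^2)^{2/3}\text{ for all }k<K\bigr)\to1 .
\]
\end{theorem}

\begin{proof}
See Section~\ref{p.power}.
\end{proof}

The two theorems give the main result of JLB.

\begin{corollary}[Consistency of $\hat K$]\label{c.main}
Assume A.1, let $\hat g$ be consistent, and suppose that for some fixed $\gamma\in[0,1/3]$,
\begin{equation}\label{regime}
\rho\asymp n^{-\gamma},\qquad \Delta\ge c\rho,\qquad \rho\le1-c,\qquad
K=O\bigl(n^{(1-3\gamma)/(4-3\gamma)}\bigr).
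\end{equation}
Then
\[
\lim_{\alpha\to0}\,\liminf_{n\to\infty}\PP(\hat K=K)=1 .
\]
Also, $\PP(\hat K=K)\to1$ along every sequence of levels $\alpha_n\to0$ with $\log(1/\alpha_n)=o(\sqrt n)$. If $\gamma<1/3$, then $\PP(\hat K=K)\to1$ even for each fixed $\alpha\in(0,1)$.
\end{corollary}

With a growing threshold, as in \citet{lei2016}, the same argument covers sparser networks, smaller gaps and more communities.

\begin{corollary}\label{c.wide}
Assume A.1--A.3 and let $\hat g$ be consistent. If $n^\eta\le t_{1-\alpha_n}\le(n/K^2)^{2/3}$ for some fixed $\eta>0$, then $\PP(\hat K=K)\to1$.
\end{corollary}

\begin{proof}
Both corollaries are proved in Section~\ref{p.cons}.
\end{proof}

\subsection{Comparison with Existing Results}
The range $\gamma\le1/3$ loses nothing. JLB assume $p_i\ge(n/K)^{-2/3}$, which forces $\gamma\le2/3$, and then their growth condition and $K\ge1$ force $\gamma\le1/3$. Their condition on probabilities near $1/2$ is not needed. Some limit on the speed of $\alpha_n$ is unavoidable, since for fixed $n$ a small enough level always gives $\hat K=1$.

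JLB describe the scaling of $G$ informally, and the first three conditions in \eqref{regime} are our reading of it. They use $O(\cdot)$ for exact order, as in their balancedness assumption, and both their simulations and the sequel take $G$ to be the sparsity parameter times constants. None of the three conditions can simply be deleted, as the following examples at a fixed level $\alpha$ show.
\begin{enumerate}
\item[i)] If $n^{-\gamma}$ were only an upper bound, we could take $\gamma=0$ and let $K\to\infty$ slowly, with equal blocks, $p_i=N_i^{-1/2}$ and no edges between blocks. The $T(C_i)$ are then independent, identically distributed and asymptotically $TW_1$. The true partition is accepted with probability $(1-\alpha+o(1))^K\to0$.
\item[ii)] Let $K=2$, $p_1=p_2=1/4$ and $G(1,2)=1/4-n^{-3}$. The model is within total variation distance $1/n$ of an \ER{} graph with $p=1/4$, so $\PP(\hat K=1)\to1$. Thus the power statement in Theorem~3.2 of JLB also needs a quantitative gap.
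\item[iii)] Let $K=1$ and $p_1=1-1/n$. With probability tending to one, the complement graph has two components that are stars with $25$ leaves \citep{erdos1960}. If $A'$ is its adjacency matrix, then $A=\one\one^\top-I-A'$ gives $\lambda_2(A)\ge\lambda_2(-A')-1\ge4$. Since $\hat\mu(1-\hat p)\to2$ in probability, the true model is rejected.
\end{enumerate}

The tools in our proofs are standard. The idea that every underfitted labeling mixes large pieces of different blocks is in \citet[Theorem~3.3]{lei2016} and in \citet{jha2025}. Testing a graph against indicator vectors is the quotient matrix method; see \citet{haemers1995}. The closeness of $\lambda_2(H+f\e\e^\top)$ to $\lambda_1(H)$ is due to \citet{erdos2012}, and \citet{he2025} use isotropic estimates to pass between the two matrices.

We add two observations. First, a weighted pigeonhole argument makes the mixed pieces large relative to their class. The unweighted bounds, pieces of size about $n/K^2$ in a class of size at most $n$, would miss the endpoint $K\asymp n^{1/4}$. Second, for $\gamma<1/3$ the shift $\beta_i$ outweighs the maximum over the blocks, so no limit law and no multiplicity correction are needed. Our description of the earlier proofs rests on the outlines in \citet{jha2022,jha2025}; their supplements were not available to us.

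\section{Discussion}\label{s.disc}
The exponent $(1-3\gamma)/(4-3\gamma)$ is not a barrier for SMT. With a suitable threshold, Corollary~\ref{c.wide} allows $K=o(n^{1/3})$ in dense networks, provided that the labels can be recovered when $K$ is known. Like JLB, we assume this recovery and do not prove it.

Under \eqref{regime} with $\gamma<1/3$, the test has asymptotic size zero, whatever its nominal level. This helps in estimating $K$, but it means that the nominal $p$-values are not calibrated. Theorem~\ref{t.null}(b) shows how to calibrate each block. We make no claim about the limit law when $p_i=N_i^{-2/3+o(1)}$. That case lies outside \eqref{regime}, although Theorem~\ref{t.null}(a) and Corollary~\ref{c.wide} still apply to it under their stated assumptions.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplement}\end{center}

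\section{Proof of Theorem~\ref{t.null}}\label{p.null}
With probability tending to one, $T_i=T(C_i)$ for all $i$. It therefore suffices to treat the true blocks. Fix one, drop the index $i$, and use the notation of \eqref{decomp}. Put $\Lambda=\lambda_2(H+f\e\e^\top)$ and $\hat\sigma^2=N\hat p(1-\hat p)$. By \eqref{decomp} and rank-one interlacing,
\begin{equation}\label{scalar}
\frac{\lambda_2(B)}{\hat\sigma}=\frac{\sigma}{\hat\sigma}\Bigl(\Lambda-\frac p\sigma\Bigr),
\qquad \lambda_2(H)\le\Lambda\le\lambda_1(H).
\end{equation}

Fix $\eta\in(0,1/2)$ and let $\delta=N^{\eta-1}p^{-1/2}$, so that $1/N\le\delta=O(N^{\eta-2/3})$. The number $X$ of edges in the block is binomial with mean at least $N^2p/4$. By Chernoff's bound,
\[
\PP(|X/\EE X-1|>\delta)\le2\exp(-N^{2\eta}/12).
\]
Hence $\hat p/p=(1-1/N)X/\EE X=1+O(\delta)$ with overwhelming probability. Since $p\le1-c$, this gives $\sigma/\hat\sigma=1+O(\delta)$ and $1/\hat\mu=1/(Np)+O(\delta)$. Moreover $p/\sigma=N^{-2/3}\beta=o(1)$, and Theorem~\ref{t.er}(a) gives $|\Lambda|\le\|H\|\le3$. Substituting in \eqref{scalar}, we obtain with overwhelming probability
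\begin{equation}\label{expansion}
T+\beta=N^{2/3}(\Lambda-L)+O(N^{2/3}\delta).
\end{equation}

\emph{Part (a).} By $\Lambda\le\|H\|$ and Theorem~\ref{t.er}(a), the right side of \eqref{expansion} is at most a constant times $N^\eta$. There are at most $n$ blocks, each of size at least $cn^c$, so a union bound applies. As $\eta$ is arbitrarily small, (a) follows.

\emph{Part (b).} Take $\eta<\epsilon/2$, so that the error in \eqref{expansion} is $o(1)$. Then $\Lambda\le\lambda_1(H)$ and Theorem~\ref{t.er}(b) give
\begin{equation}\label{size}
\limsup_{n\to\infty}\PP(T+\beta>t_{1-\alpha})\le\alpha\qquad\text{for each fixed }\alpha .
\end{equation}
This is all of (b) that consistency uses.

For the exact limit we also bound $\Lambda$ from below. Let $v$ be as in Theorem~\ref{t.er}(c), and put $\lambda=\lambda_1(H)$ and $\theta=\langle v,\e\rangle$. For $x=av+b\e$ we have $b=\langle x,\e\rangle-a\theta$. Since $(H-\lambda I)v=0$ and $\|H\|\le3$,
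\[
x^\top(H-\lambda I)x=b^2\,\e^\top(H-\lambda I)\e\ge-6b^2\ge-12\langle x,\e\rangle^2-12a^2\theta^2 .
\]
For large $N$ we have $f\ge12$ and $\|x\|^2\ge a^2(1-\theta^2)\ge a^2/2$. Thus $x^\top(H+f\e\e^\top)x\ge(\lambda-24\theta^2)\|x\|^2$ on a plane, and the Courant--Fischer theorem gives $\Lambda\ge\lambda-24\theta^2$. By Theorem~\ref{t.er}(c), $N^{2/3}\theta^2\to0$ in probability. The limit now follows from \eqref{expansion} and Theorem~\ref{t.er}(b). Estimating $p$ in $\beta$ changes it by $O(N^{1/6}\delta)=o(1)$. \qed

\section{Proof of Theorem~\ref{t.power}}\label{p.power}
Put $m_0=cn/(2K^2)$ and $R=n\Delta^2/(\rho K^3)$. By A.3, $R\to\infty$ and $m_0\Delta^2/(\rho\log n)\to\infty$. Take $n$ large.

\emph{Step 1: edge counts.} Let $Q_{uv}=G(g_u,g_v)$, including the diagonal. We claim that, with probability tending to one,
\begin{equation}\label{counts}
|A(U,V)-\one_U^\top Q\one_V|\le\Delta r^2/4\qquad\text{whenever }|U|=|V|=r\ge m_0 .
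\end{equation}
For fixed $U$ and $V$, the count $A(U,V)$ is a sum of independent variables in $[0,2]$, with total variance at most $2\rho r^2$. Its mean differs from $\one_U^\top Q\one_V$ by at most $\rho r\le\Delta r^2/8$. By Bernstein's inequality, it deviates from its mean by more than $\Delta r^2/8$ with probability at most
\[
2\exp\bigl(-\Delta^2r^2/(320\rho)\bigr)\le2n^{-3r}.
\]
There are at most $n^{2r}$ pairs of size $r$, so \eqref{counts} fails with probability at most $2/(n-1)$. From now on assume \eqref{counts}; the rest is deterministic.

\emph{Step 2: a mixed class.} Let $S_1,\dots,S_k$ be a partition with $k<K$. For each class, mark one block that has the largest intersection with it. Some block $C_b$ is never marked. By A.1,
\[
\sum_{j=1}^k|S_j\cap C_b|=N_b\ge\frac{cn}K\ge\sum_{j=1}^k\frac c{2K}\Bigl(|S_j|+\frac nK\Bigr).
\]
So some class $S$, of size $s$, has $m:=|S\cap C_b|\ge\frac c{2K}(s+n/K)$. In particular, using $(x+y)^2\ge4xy$,
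\begin{equation}\label{pieces}
s\ge m\ge m_0,\qquad m^2/s\ge c^2n/K^3 .
\end{equation}
Let $U=S\cap C_b$. The block marked for $S$ is different from $C_b$ and has at least $m$ nodes in $S$. Let $V$ consist of $m$ of them.

\emph{Step 3: two test vectors.} By \eqref{counts}, both $A(U,U)$ and $A(V,V)$ exceed $A(U,V)$ by at least $\Delta m^2/2$. Since $A(U,V)\ge0$, every $x=y\one_U+z\one_V$ satisfies
\[
x^\top Ax\ge y^2\{A(U,U)-A(U,V)\}+z^2\{A(V,V)-A(U,V)\}\ge\frac{\Delta m}2\|x\|^2 .
\]
By the Courant--Fischer theorem, $\lambda_2(A_S)\ge\Delta m/2$.

Next, $\Delta m^2/2\le A(U,U)\le A(S,S)\le2\rho s^2$, where the last bound is \eqref{counts} again. With \eqref{pieces} and $\Delta\le\rho$, this gives $1\le c^2R/2\le\hat\mu_S\le2\rho s$. Therefore
\[
T(S)\ge s^{2/3}\Bigl(\frac{\Delta m}{2\sqrt{2\rho s}}-3\Bigr)
\ge m_0^{2/3}\Bigl(\frac{c\sqrt R}3-3\Bigr)>(n/K^2)^{2/3}
\]
for all $n$ beyond a bound that does not depend on the partition. \qed

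\section{Proofs of Corollaries~\ref{c.main} and~\ref{c.wide}}\label{p.cons}
Write $t$ for the threshold of the test. If A.1 and A.3 hold and $t\le(n/K^2)^{2/3}$, then Theorem~\ref{t.power} gives
\begin{equation}\label{reduce}
\PP(\hat K\ne K)\le\PP\bigl(\max_iT_i>t\bigr)+o(1).
\end{equation}
A.3 also implies $K=o(n^{1/3})$. Corollary~\ref{c.wide} is now immediate from Theorem~\ref{t.null}(a).

Now assume \eqref{regime}. The exponent there is at most $1/4$ and at most $(1-3\gamma)/3$, so
\[
K^3=O(n^{3/4})\qquad\text{and}\qquad K^3=O(n^{1-3\gamma}).
\]
Thus $n\Delta^2/\rho\asymp n^{1-\gamma}$ exceeds $K^3$ by a positive power of $n$: use the first bound if $\gamma=0$ and the second otherwise. So A.3 holds. Since $p_i\ge\Delta\ge c\rho$, there are constants $c_1,c_2>0$ such that, for all $i$,
\begin{equation}\label{drift}
\beta_i^6\ge N_ip_i^3\ge c_1n^{1-3\gamma}/K\ge c_2\,n^{2(1-3\gamma)/3}.
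\end{equation}
In particular $p_i\ge(c_2/N_i)^{1/3}$, so A.2 holds and both parts of Theorem~\ref{t.null} apply.

The upper tail of $TW_1$ at $x$ is $\exp\{-(2/3+o(1))x^{3/2}\}$ as $x\to\infty$ \citep{ramirez2011}. Hence $t=o(n^{1/3})$ for all the levels in the statement. As $(n/K^2)^{2/3}$ is at least of order $n^{1/3}$, \eqref{reduce} applies.

If $\gamma<1/3$, use Theorem~\ref{t.null}(a) with $\eta<(1-3\gamma)/9$. By \eqref{drift}, $\max_iT_i\to-\infty$ in probability. Since $t$ is bounded below, the right side of \eqref{reduce} tends to zero.

If $\gamma=1/3$, then $K$ is bounded by a constant $K_0$. By \eqref{size} and $\beta_i\ge0$,
\[
\limsup_{n\to\infty}\PP\bigl(\max_iT_i>t_{1-\alpha}\bigr)\le K_0\alpha\qquad\text{for each fixed }\alpha .
\]
With \eqref{reduce}, this proves the iterated limit. If $\alpha_n\to0$, then $t_{1-\alpha_n}$ eventually exceeds each fixed $t_{1-\alpha}$, so the same bound gives $\PP(\hat K=K)\to1$. \qed

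\end{document}
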